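# The Limit of Cost Pessimism in Safe Reinforcement Learning: An $S^{3/4}$ Regret Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to learn a constrained Markov decision process without violating the constraint is to plan in an estimated model with an inflated cost. The added cost is made large enough to cover the model error of every policy and every cost function. Successive tightenings of this pessimism have led to regret $\widetilde O(\Delta^{-1}H^{2.5}S\sqrt{AK})$, where $\Delta$ is the safety margin of a known baseline policy, $H$ is the horizon, and $S,A,K$ count states, actions and episodes. We determine how far this approach can go. Over all such estimators and all rules for choosing policies that respect them, the optimal regret for large $K$ is
$$\widetilde\Theta\big(\Delta^{-1}H^{2.5}S^{3/4}\sqrt{AK}\big).$$
The upper bound is attained in polynomial time with Markov policies and zero violation, and improves the previous bound by a factor $S^{1/4}$. The lower bound shows that no further tightening reaches the $\sqrt S$ dependence of unconstrained learning. We also show that if reward optimism is kept proportional to cost pessimism, as is customary, the optimal exponent of $S$ is exactly $1$.

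## 1 Introduction

An agent that learns on a physical or clinical system has to respect safety limits while it is still learning. A constrained Markov decision process (CMDP) expresses such a limit as a budget on the expected cost of an episode (Altman, 1999). Guarantees for learning CMDPs come in three strengths. One may bound the signed sum of budget overruns, bound the sum of their positive parts (Efroni et al., 2020), or forbid overruns altogether. We study the last requirement, *zero constraint violation*.

OptPess-LP (Liu et al., 2021), DOPE (Bura et al., 2022) and DOPE+ (Yu et al., 2024) meet this requirement by a common method. They build a model $P_k$ of the kernel $P$ and a pessimism function $U_k$ such that
$$|V^\pi(\ell,P)-V^\pi(\ell,P_k)|\le V^\pi(U_k,P_k)\quad\text{for all policies }\pi\text{ and all costs }0\le \ell\le 1. \tag{1}$$
Here $V^\pi(\ell,Q)$ is the expected total of $\ell$ in model $Q$. They add $U_k$ to an upper estimate of the cost, add a multiple of it to the estimated reward, and solve a linear program.

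Regret has improved as the estimators have become tighter. DOPE saved a factor $\sqrt S$, and DOPE+ saved a factor $\sqrt H$. Another $\sqrt S$ separates DOPE+ from the unconstrained lower bound $\Omega(H^{1.5}\sqrt{SAK})$ (Domingues et al., 2021), even when $\Delta=\Omega(H)$. One might expect a further tightening to remove it. This leads us to ask:

> *What is the smallest regret attainable with any cost pessimism that satisfies (1)?*

**Our Contributions.** We answer the question up to logarithmic factors in all five parameters. Call a learner *certified* if it justifies its policies through (1). Call it *proportional* if it also maximizes a reward whose optimism is of order $H/\Delta$ times the pessimism.

- We give a certified algorithm, Explore–Select–Certify (ESC), with leading regret term $\widetilde O(\Delta^{-1}H^{2.5}S^{3/4}\sqrt{AK})$ (Theorem 1). Its lower-order terms are also smaller than those of DOPE+.
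- Every certified learner has regret $\Omega(\Delta^{-1}H^{2.5}S^{3/4}\sqrt{AK})$ (Theorem 2). Its models, estimators and policies may depend on the data in any way.
- Every proportional learner has regret $\Omega(\Delta^{-1}H^{2.5}S\sqrt{AK})$ (Theorem 3). So the rate of DOPE+ cannot be improved within that design.

**Table 1.** Leading regret term under zero violation, in units of $\Delta^{-1}\sqrt{AK}$.

| Learner | Regret |
|---|---|
| OptPess-LP | $\widetilde O(H^3S^{3/2})$ |
| DOPE | $\widetilde O(H^3S)$ |
| DOPE+ | $\widetilde O(H^{2.5}S)$ |
| **Best proportional learner** | $\widetilde\Theta(H^{2.5}S)$ |
| **Best certified learner (ESC)** | $\widetilde\Theta(H^{2.5}S^{3/4})$ |

The exponent $3/4$ arises because choosing a policy takes less data than certifying one. Let $\varepsilon_n=\sqrt{H^3SA/n}$. While a learner explores for $n$ episodes, (1) makes it leave about $\sqrt S\,\varepsilon_n$ of the budget unused in each episode. Yet those episodes suffice to choose a policy to accuracy $\varepsilon_n$. A single policy that randomizes in at most one state can then be certified with margin $\varepsilon_n$. The regret is therefore about $(H/\Delta)(\sqrt S\,n+K)\varepsilon_n$, which is smallest at $n=K/\sqrt S$. A proportional learner keeps exploring until $n=K$.

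Appendix A discusses related work and the sources of our techniques.

## 2 Problem Setting

We use the setting of Yu et al. (2024). Let $\mathcal X=\mathcal S\times\mathcal A\times[H]$, with elements $x=(s,a,h)$. The initial distribution is known. The kernel $P=(P_x)$ and the mean reward and cost $f,g:\mathcal X\to[0,1]$ are unknown. Each visit to $x$ yields an independent *sample* whose law depends only on $x$. It consists of a next state drawn from $P_x$ and observations of $f(x)$ and $g(x)$, each with zero-mean noise $Z$ satisfying $\mathbb Ee^{tZ}\le e^{t^2/4}$. Policies are Markov and may randomize.

A *model* $Q$ assigns to each $x$ a sub-probability vector $Q_x$ on $\mathcal S$. The missing mass *stops* the episode, that is, it leads to an absorbing state $\bot$ of value zero. Let $q^{Q,\pi}(x)$ be the probability of visiting $x$, and let $V^\pi(\ell,Q)=\sum_xq^{Q,\pi}(x)\ell(x)$. We use three standard facts.

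- **(F1)** For fixed $Q$, the vectors $q^{Q,\pi}$ form a polytope. A *mixture in $Q$* of some policies is a policy whose occupancy in $Q$ is the corresponding convex combination.
- **(F2)** Draw a deterministic policy $\sigma$ by sampling an action from $\pi$ independently at every $(s,h)$. Then $q^{Q,\pi}=\mathbb E\,q^{Q,\sigma}$ for every $Q$.
- **(F3)** If $v_h$ is the value function of $\pi$ for $\ell$ in $Q'$, then
$$V^\pi(\ell,Q')-V^\pi(\ell,Q)=\sum_x q^{Q,\pi}(x)\,(Q'_x-Q_x)v_{h+1}.$$

Write $F(\pi)=V^\pi(f,P)$ and $G(\pi)=V^\pi(g,P)$. A policy is *safe* if $G(\pi)\le\bar C$, where $\bar C\in(0,H)$. Let $\pi^*$ be a safe policy of largest reward $F^*$. The regret is $\sum_{k\le K}(F^*-F(\pi_k))$.

**Assumption 1.** The learner knows a policy $\pi_b$ and its cost $\bar C_b=G(\pi_b)<\bar C$.

Put $\Delta=\bar C-\bar C_b$ and $\beta=H/\Delta\ge1$. A pair $(P_k,U_k)$ with $U_k:\mathcal X\to\mathbb R$ is *valid* if it satisfies (1).

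**Definition 1.** Before episode $k$, a learner outputs a policy $\pi_k$, a model $P_k$ and a cost estimator $\widehat g_k$. Put $U_k=\widehat g_k-g$. The episode is *certified* if $\pi_k=\pi_b$, or if $(P_k,U_k)$ is valid and
$$V^{\pi_k}(\widehat g_k,P_k)\le\bar C. \tag{2}$$
The learner is *$\delta$-certified* if, with probability at least $1-\delta$, all episodes are certified.

Taking $\ell=g$ in (1) shows that certified episodes are safe. The three earlier algorithms are certified, since validity is preserved when $U_k$ is increased.

**Definition 2.** Let $\kappa\ge1$. A $\delta$-certified learner is *$\kappa$-proportional* if, on the same event, each $\pi_k\ne\pi_b$ maximizes $V^\pi(\widehat f_k,P_k)$ subject to (2), for some $\widehat f_k$ with
$$\beta V^\pi(U_k,P_k)\le V^\pi(\widehat f_k-f,P_k)\le\kappa\beta V^\pi(U_k,P_k)\quad\text{for all }\pi.$$

For example, let $\bar f,\bar g$ be estimates with error at most $R$, and let $U\ge R$ be a valid pessimism. The rule $\widehat g=\bar g+R+U$, $\widehat f=\bar f+3\beta R+\beta U$ is then $5$-proportional. This is the rule of DOPE+ before its truncation of $\widehat f$.

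## 3 Model Estimators

Let $L=c_0\ln(2HSAK/\delta)$, where $c_0$ is a large absolute constant; in particular $L\ge512$. Fix a parameter
$$0<\lambda\le c\min\Big\{\frac\Delta H,\ \frac1{H\sqrt S}\Big\}, \tag{3}$$
where $c$ is a small absolute constant. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants that do not depend on $c$.

### 3.1 Stopped Empirical Models

Let $b:\mathcal X\to(0,1]$. A *$b$-model* is built from $n_x\ge4SL/b(x)$ samples of each $x$ with $b(x)<1$. Its kernel $\widehat P_x$ is $1-b(x)$ times the empirical next-state distribution. Its estimates $\bar f,\bar g$ are the sample means clipped to $[0,1]$. Where $b(x)=1$, all three are zero.

Put $P^b_x=(1-b(x))P_x$ and $R=\frac12\sqrt{b/S}+b$. The model is *accurate* if, for all $x$,
$$\sum_{s'}\Big(\sqrt{\widehat P_x(s')}-\sqrt{P^b_x(s')}\Big)^2\le\frac{b(x)}2,\qquad |\bar f-f|(x)\le R(x),\qquad|\bar g-g|(x)\le R(x).$$

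The probabilities of stopping in $\widehat P$ and in $P^b$ are $m(\pi)=V^\pi(b,\widehat P)$ and $m^b(\pi)=V^\pi(b,P^b)$. Define a pessimism function and its value by
$$u(x)=H\lambda\,\mathbf 1\{h=1\}+\frac H\lambda b(x),\qquad w(\pi)=V^\pi(u,\widehat P)=H\lambda+\frac H\lambda m(\pi).$$
We will repeatedly use
$$H\sqrt m\le \frac w2,\qquad Hm\le\lambda w,\qquad V^\pi(R,\widehat P)\le\frac12\sqrt{\frac{Hm}S}+m\le\frac w{2\sqrt S}. \tag{4}$$
These follow from the AM–GM inequality, the Cauchy–Schwarz inequality and (3). Write $\widehat F(\pi)=V^\pi(\bar f,\widehat P)$ and $\widehat G(\pi)=V^\pi(\bar g,\widehat P)$.

### 3.2 Two Error Bounds

The first bound holds for all policies and costs. It plays the role of the estimator theorem in Section 3.2 of Yu et al. (2024).

**Lemma 1.** *An accurate $b$-model satisfies the following for every policy $\pi$.*

*(a) $m^b/4\le m\le4m^b$.*

*(b) If a trajectory event has probability $p$ in one of $\widehat P,P^b$, it has probability at most $2p+2m$ in the other.*

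*(c) The pairs $(\widehat P,u)$ and $(\widehat P,\bar g+2u-g)$ are valid, and $|\widehat F-F|,\ |\widehat G-G|\le2w$.*

The second bound is smaller by a factor of order $\sqrt S$, but it covers one policy at a time. Call a data-dependent policy *backward* if its decision rule at step $h$ depends only on samples from steps $h,\dots,H$. Put $\eta=3/\sqrt S$.

**Lemma 2.** *Suppose that $b$ and $(n_x)$ are fixed before independent samples are drawn, and that $\pi$ is backward. Outside an event of probability $4SAHe^{-L}$, accuracy of the model implies*
$$|\widehat F(\pi)-F(\pi)|\le\eta\,w(\pi),\qquad|\widehat G(\pi)-G(\pi)|\le\eta\,w(\pi). \tag{5}$$

Lemma 2 does not give a valid pessimism. We use it only to select a policy.

## 4 Algorithm

Let $\lambda$ be the smaller of $S^{5/4}L\sqrt{AH/K}$ and the upper limit in (3). Set
$$n=\lceil S^2AHL^2/\lambda^2\rceil,\qquad\mu=\lambda/\sqrt S,\qquad\tau=21H\mu.$$
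To *replay* an episode is to run its policy again, with the same model and cost estimator.

**Algorithm 1: Explore–Select–Certify (ESC).** The algorithm halts after $K$ episodes. If a step is undefined, it plays $\pi_b$ from then on.

1. **Explore.** For $k=1,\dots,n$, let $N_k$ be the visit counts so far and $b_k=\min\{1,64SL/N_k\}$. Build the $b_k$-model from all data, and index its quantities by $k$. If $w_k(\pi_b)>\Delta/320$, play $\pi_b$. Otherwise use the cost estimator $\bar g_k+2u_k$ and play a solution of the linear program
$$\max_\pi\ \widehat F_k(\pi)+11\beta w_k(\pi)\quad\text{subject to}\quad\widehat G_k(\pi)+2w_k(\pi)\le\bar C. \tag{6}$$
At the end, let $k^\circ$ minimize $w_k(\pi_k)$, and fix $b=b_{k^\circ}$ and $N=N_{n+1}$.

2. **Select.** Replay Stage 1. Build a $b$-model $(\widehat P,\bar f,\bar g)$ from the first $\lceil N(x)/16\rceil$ new samples of each $x$ with $b(x)<1$. Compute a policy $\pi_c$ as described below.

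3. **Certify.** Let $\pi_e$ be the mixture in $\widehat P$ of $\pi_c$ and $\pi_b$ with weight $4w(\pi_c)/\Delta$ on $\pi_b$. Play it $n$ times, with model $\widehat P$ and estimator $\bar g+2u$. Add these visits to $N$ to obtain $N'$. Replay these $n$ episodes and Stage 1. Build a $b$-model $(\widetilde P,\tilde f,\tilde g)$ from the first $\lceil N'(x)/16\rceil$ samples of this replay.

4. **Commit.** Play $\pi_c$ in all remaining episodes, with model $\widetilde P$ and estimator $\tilde g+R+U^\star$, where $U^\star$ is given by (7).

From now on, $m,w,\widehat F,\widehat G$ without an index refer to the model of Stage 2.

**Selecting $\pi_c$.** Put $f^-=\bar f-2\beta\eta u$ and $g^+=\bar g+2\eta u$, and let $F^-,G^+$ be their values in $\widehat P$. Let $\zeta=\lambda\mu/H$. For each $\nu\in\{0,\zeta,\dots,\lceil8\beta/\zeta\rceil\zeta\}$, run backward induction in $\widehat P$ with reward $f^--\nu g^+$ and a fixed tie-breaking rule. This gives a deterministic policy $\sigma_\nu$. Pass from each $\sigma_\nu$ to the next by switching one pair $(s,h)$ at a time, in a fixed order. We call the policies in the resulting sequence *candidates*. All candidates are backward.

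If the first candidate has $G^+\le\bar C-\tau$, it is $\pi_c$. Otherwise take the first candidate that does, together with its predecessor. Randomize at the one pair where they differ so that $G^+(\pi_c)=\bar C-\tau$.

**The final pessimism.** Write $\pi_c=(1-\theta)\sigma+\theta\sigma'$ with $\theta\le1/2$, where $\sigma,\sigma'$ are deterministic and differ in one pair. If $\theta>0$, let $x^\circ$ be the triple that $\sigma'$ uses at that pair. Set $z(x)=0$ if $a=\sigma(s,h)$, set $z(x^\circ)=\min\{1,\mu/q^{\widetilde P,\pi_c}(x^\circ)\}$, and set $z(x)=1$ elsewhere. Then
$$U^\star(x)=4H\mu\,\mathbf 1\{h=1\}+5Hz(x)+6Hb(x). \tag{7}$$
This function charges other policies for departing from $\pi_c$, and charges $\pi_c$ itself only $O(H\mu)$.

## 5 Regret Analysis of ESC

**Theorem 1.** *Under Assumption 1, ESC runs in polynomial time. With probability at least $1-\delta$, every episode is certified, hence safe, and*
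$$\mathrm{Regret}=O\left(\frac{H^{2.5}S^{3/4}\sqrt{AK}}{\Delta}\,L+\frac{H^4S^2A}{\Delta}\Big(\sqrt S+\frac1\Delta\Big)L^2\right).$$

For comparison, the lower-order term of DOPE+ is $\widetilde O(H^5S^3A/\Delta^2)$.

### 5.1 Guarantees for the Four Stages

The following lemmas hold on a good event of probability at least $1-\delta$, defined in Appendix B. They are proved in Appendix D.

**Lemma 3.** *The episodes of Stage 1 are certified. The regret of the first $k\le K$ of them is $\lesssim\beta H(k\lambda+S^2AHL^2/\lambda)$. If the stage is completed, every accurate $b$-model has $w(\pi_b)\le\Delta/20$ and $w(\pi^*)\lesssim H\lambda$.*

**Lemma 4.** *The policy $\pi_c$ is well defined, and*
$$G(\pi_c)\le\bar C-\tau-\eta w(\pi_c),\qquad F^*-F(\pi_c)\lesssim\beta H\mu,\qquad w(\pi_c)\lesssim H\lambda.$$

**Lemma 5.** *The weight of $\pi_b$ in $\pi_e$ is at most $1/2$. The episodes that play $\pi_e$ are certified, $F^*-F(\pi_e)\lesssim\beta H\lambda$, and $w(\pi_e)\lesssim H\lambda$.*

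**Lemma 6.** *The pair $(\widetilde P,U^\star)$ is valid, and the episodes of Stage 4 are certified.*

### 5.2 Regret Decomposition

*Proof of Theorem 1.* Lemmas 3, 5 and 6 show that all episodes are certified. The policies of Stage 1 are run at most three times, $\pi_e$ at most $2n$ times, and $\pi_c$ at most $K$ times. Each is safe and so has nonnegative regret. Lemmas 3–5 give
$$\mathrm{Regret}\lesssim\beta H(n\lambda+K\mu)\lesssim\beta H\Big(\frac{S^2AHL^2}\lambda+\frac{K\lambda}{\sqrt S}\Big).$$
Substituting $\lambda$ gives the bound. Stage 2 is reached only if $n\le K$. In that case $\beta\le1/\lambda\le\sqrt K$, so the number of candidates is polynomial. ∎

**Remark 1.** Suppose the rule of Stage 1 is used in all $K$ episodes, with $\lambda$ the smaller of $SL\sqrt{AH/K}$ and the limit in (3). By (4), the value of $\widehat g_k-g$ lies in $[w_k,3w_k]$, and that of $\widehat f_k-f$ lies in $[10\beta w_k,12\beta w_k]$. So this learner is $12$-proportional. By Lemma 3 its leading regret term is $\widetilde O(\Delta^{-1}H^{2.5}S\sqrt{AK})$.

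## 6 Lower Bounds

In this section assume
$$S\ge7,\quad A\ge2,\quad H\ge2\log_2S,\quad\Delta\le H/64,\quad\delta\le1/25,\quad K\ge C\,H^3S^{5/2}A/\Delta^2,$$
where $C$ is a large absolute constant. Both theorems hold even if $f$ and $g$ are known, and even if the learner meets its definition only on the instances of Section 6.1.

**Theorem 2.** *For every $\delta$-certified learner there is a CMDP with margin $\Delta$ on which, with probability at least $1/20$,*
$$\mathrm{Regret}\gtrsim\Delta^{-1}H^{2.5}S^{3/4}\sqrt{AK}.$$

**Theorem 3.** *For every $\delta$-certified, $\kappa$-proportional learner there is a CMDP with margin $\Delta$ on which, with probability at least $1/20$,*
$$\mathrm{Regret}\gtrsim\kappa^{-1}\Delta^{-1}H^{2.5}S\sqrt{AK}.$$

### 6.1 The Hard Instances

Let $T=\lfloor H/4\rfloor\ge H/8$, and let $d$ be the largest power of two with $7d\le S$. There are a start state, an absorbing sink, and a binary tree with $d$ leaves. There are also $4d$ absorbing *outcomes* $(i,j,t)\in[d]\times\{\pm1\}^2$. Any other states are unreachable.

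At step 1, action $a_1$ leads from the start to the sink, and the other actions wait. At steps $2,\dots,T$, action $a_1$ leads from the start to the root, and the others wait. At step $T+1$, every action leads from the start to the root. Inside the tree, $a_1$ goes left and the other actions go right.

An *arm* is a reachable triple whose state is a leaf. There are $M=dAT$ arms. Pulling arm $x$ produces an outcome with law
$$P_x(i,j,t)=\frac{(1+j\gamma\xi_{x,i})(1-t\epsilon_x)}{4d},\qquad\xi_{x,i}\in\{\pm1\}.$$
In a *null* instance, every $\epsilon_x$ is zero. In an *alternative* instance, $\epsilon_x=\epsilon$ for one arm $x^*$ and $\epsilon_x=0$ for the rest. For an integer $n_0\ge dT^2/\Delta^2$ chosen in the proofs, we take
$$\epsilon=\frac1{20\sqrt{n_0}},\qquad\gamma=\epsilon\sqrt d,\qquad\text{so that}\quad\epsilon\le\gamma\le\frac\Delta T\le\frac18.$$

Every trajectory is absorbed by step $H-T+1$. Rewards and costs occur only in the last $T$ steps. In those steps the sink has reward $0$ and cost $\frac12-\frac\Delta T$, while outcome $(i,j,t)$ has reward $1$ and cost $\frac12+\frac\Delta T+\frac t8$. All other rewards and costs are zero, so $g\le3/4$. The budget is $\bar C=T/2$, and $\pi_b$ always plays $a_1$.

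If a policy pulls some arm with probability $\alpha$, and pulls $x^*$ with probability $q(x^*)$, then
$$F=T\alpha,\qquad G=\frac T2+\Delta(2\alpha-1)-\frac{T\epsilon}8q(x^*). \tag{8}$$
The last term is absent in a null instance.

### 6.2 What a Certificate Costs

The signs $\xi$ affect neither reward nor cost. A valid pair must nevertheless predict them or pay for the error.

Let $\sigma$ be a deterministic policy that pulls $x$, and let $Q$ be any model. Write $q^{Q,\sigma}(s,h)$ for the probability of state $s$ at step $h$. For $i\in[d]$ and $h>H-T$, regard the sign of $\sum_{j,t}j\,q^{Q,\sigma}((i,j,t),h)$ as a *guess* of $\xi_{x,i}$, with ties resolved as $+1$. Let $Y(Q,\sigma)$ be the fraction of these $dT$ guesses that are wrong. Put $Y(Q,\sigma)=0$ if $\sigma$ goes to the sink.

**Lemma 7.** *Let $(Q,U)$ be valid, and write $W(\pi)=V^\pi(U,Q)$.*

*(a) Every deterministic $\sigma$ satisfies $W(\sigma)\ge T\gamma\,Y(Q,\sigma)/2\ge0$.*

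*(b) In a null instance, $V^\pi(g+U,Q)\le\bar C$ implies $F^*-F(\pi)\ge TW(\pi)/(8\Delta)$.*

*Proof.* (a) Taking $\ell=0$ in (1) gives $W\ge0$. Suppose $\sigma$ pulls $x$. Let $\ell$ indicate the outcomes $s$ and steps $h>H-T$ with $P_x(s)>q^{Q,\sigma}(s,h)$. Then
$$W(\sigma)\ge\sum_{h,s}\big(P_x(s)-q^{Q,\sigma}(s,h)\big)_+\ge\frac12\sum_{h,s}\big|P_x(s)-q^{Q,\sigma}(s,h)\big|.$$
The second inequality holds because $P_x$ has mass one and $q^{Q,\sigma}(\cdot,h)$ has mass at most one. Since $\sum_{j,t}jP_x(i,j,t)=\gamma\xi_{x,i}/d$, each wrong guess contributes at least $\gamma/d$ to the last sum.

(b) Taking $\ell=4g/3$ gives $G(\pi)\le V^\pi(g,Q)+\frac34W(\pi)\le\bar C-\frac14W(\pi)$. By (8), $F^*=T/2$ and $F^*-F(\pi)=T(\bar C-G(\pi))/(2\Delta)$. ∎

By (F2), $W(\pi)$ is an average of the values $W(\sigma)$. So randomizing over arms does not let their estimation errors cancel in the pessimism. Appendix E derives both theorems from this observation.

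**Remark 2.** On these instances, safety alone is cheaper than certification. After dividing rewards and costs by $T$, they are constrained bandits with $M+1$ arms and a known safe arm of margin $\Delta/T$. For rewards and costs in $[0,1]$, the OPB algorithm of Pacchiano et al. (2021) is safe with high probability and has regret $\widetilde O(\sqrt{MK}/\text{margin})$. In our units this is $\widetilde O(\Delta^{-1}H^{2.5}\sqrt{SAK})$.

## 7 Conclusion

Cost pessimism of the form (1) permits regret $\widetilde\Theta(\Delta^{-1}H^{2.5}S^{3/4}\sqrt{AK})$ and no better. Proportional reward optimism loses a further factor $S^{1/4}$. Our lower bounds concern these two classes of learners and not all safe learners. They show that a safe algorithm with $\sqrt S$ dependence must give up part of (1). It could use a certificate that is not linear in the occupancy measure, or one that covers fewer policies or cost functions.

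## Appendix A. Related Work

**Zero Constraint Violation.** The closest work is Yu et al. (2024), from which we take the setting and property (1). Stradi et al. (2025) and Zuo and Stradi (2026) allow adversarial losses. The latter obtain a leading term $\widetilde O(H^3S\sqrt{AK}/\rho)$, where $\rho\ge\Delta$ is the Slater margin, and a lower bound that matches in $K$ and the margins. Their improvement concerns the margin, and ours concerns $S$. Liu et al. (2026) give near-optimal sample complexity for returning a feasible policy, which does not require every episode to be safe. Li and Tsuchiya (2026) remove the extra $\sqrt S$ for adversarial MDPs without constraints.

**Uniform Evaluation.** Handling all rewards or all policies is known to cost an extra factor $S$ in sample size (Jin et al., 2020; Yin and Wang, 2021). Lemma 7(a) uses the same link to distribution estimation in $\ell_1$. Those results ask for accuracy everywhere. A certified learner pays only for the policies it plays, and the resulting trade-off gives the exponent $3/4$.

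**Techniques.** We build on the following ideas.

- Bonuses of order $1/N$ are due to Ménard et al. (2021) and also appear in DOPE+.
- Lemma 1 is a form of Hellinger subadditivity (Jayram, 2009), and Lemma 2 uses the total variance argument of Azar et al. (2017).
- Comparison with a mixture of $\pi^*$ and $\pi_b$ follows Pacchiano et al. (2021) and Bura et al. (2022).
- Fixing sample sizes from a separate run adapts the subsampling of Li et al. (2024).
- The grid of multipliers follows Vaswani et al. (2022). That one constraint needs only one randomization is classical (Altman, 1999).
- The waiting state and the tree come from Domingues et al. (2021), and the sign-guessing argument is Assouad's method.

## Appendix B. Good Event

For Stage 1 and for each of the two replays, generate in advance a separate i.i.d. sequence of samples for every $x$. The $i$th visit to $x$ reads the $i$th entry. Conditional on the history before a replay, $b$ and the sample sizes are fixed. So the model formed from the first entries meets the independence hypothesis of Lemma 2. The algorithm obtains this model whenever the replay makes enough visits.

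The good event is the intersection of the following events, for the stages that are reached.

**Accuracy.** Take $i\le 2K$ samples of $x$. A next state of probability $p$ has an empirical frequency $\hat p$ with
$$-\sqrt{2pL/i}\le\hat p-p\le\sqrt{2pL/i}+L/i,$$
except with probability $2e^{-L}$. This implies $(\sqrt{\hat p}-\sqrt p)^2\le2L/i$. With the same failure probability, each sample mean is within $\sqrt{L/i}$ of its expectation. We require these bounds for all $x$, all next states and all $i$. Since $n_x\ge4SL/b(x)$, every model built by ESC is then accurate.

**Counts.** Let $Y_k\in[0,1]$ be adapted, with conditional means $y_k$. By the multiplicative Chernoff bound for martingales, each inequality in
$$\tfrac12\sum y_k-L\le\sum Y_k\le2\sum y_k+L \tag{9}$$
fails with probability at most $e^{-L}$. We require (9) for the visits to each $x$ in Stage 1, in the first $n$ plays of $\pi_e$, in their union, and in each replay. We also require it, on every initial segment of Stage 1, for $Y_k=\min\{1,\sum_hb_k(x^k_h)\}$, where $x^k_h$ is the triple visited at step $h$ of episode $k$.

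If $b(x)<1$, the original count $i\in\{N(x),N'(x)\}$ exceeds $64L$. A replay has the same sum of conditional means as the original run. By (9) it visits $x$ at least $(i-L)/4-L\ge\lceil i/16\rceil$ times. So both replays supply enough samples.

**Evaluation.** We require the conclusion of Lemma 2 in Stage 2 for $\pi^*$, $\pi_b$ and all candidates. We also require the Azuma–Hoeffding bounds in the proof of Lemma 6, which fail with total probability at most $4He^{-L}$.

There are $(2HSAK)^{O(1)}$ candidates whenever Stage 2 is reached. The total failure probability is thus $(2HSAK)^{O(1)}e^{-L}$, which is at most $\delta$ for large $c_0$.

## Appendix C. Proofs for Section 3

**Proof of Lemma 1.** Let $\mathbb P$ and $\mathbb Q$ be the trajectory laws of $\pi$ in $P^b$ and $\widehat P$, including the transition after step $H$. Put
$$\mathcal D=\sum(\sqrt{\mathbb P}-\sqrt{\mathbb Q})^2=2-2\sum\sqrt{\mathbb P\mathbb Q}.$$
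Consider $\sum\sqrt{\mathbb P\mathbb Q}$ over prefixes of growing length. It starts at $1$ and is unchanged when an action is appended. Both kernels give $\bot$ the same mass. So, by accuracy, appending a transition to a prefix $\varpi$ that ends at $x$ lowers the sum by at most $\sqrt{\mathbb P(\varpi)\mathbb Q(\varpi)}\,b(x)/4$. Summing over prefixes and applying Cauchy–Schwarz gives $\mathcal D\le\frac12\sqrt{m\,m^b}$.

For every event $\mathcal E$, the triangle inequality in $\ell_2$ gives
$$\big|\sqrt{\mathbb P(\mathcal E)}-\sqrt{\mathbb Q(\mathcal E)}\big|\le\sqrt{\mathcal D}.$$
For the event of stopping this yields $m+m^b\le\frac52\sqrt{m\,m^b}$, which is (a). Hence $\mathcal D\le m$, and the same display gives (b).

The total variation distance between $\mathbb P$ and $\mathbb Q$ is at most $\sqrt{\mathcal D}$. Also $0\le V^\pi(\ell,P)-V^\pi(\ell,P^b)\le Hm^b$. Therefore
$$|V^\pi(\ell,P)-V^\pi(\ell,\widehat P)|\le4Hm+H\sqrt m\le w.$$
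By (4), replacing $f,g$ by $\bar f,\bar g$ changes values in $\widehat P$ by at most $w$. This proves (c). ∎

**Proof of Lemma 2.** We treat $g$; the proof for $f$ is the same. Let $v_h\in[0,H]$ be the value function of $\pi$ for $g$ in $\widehat P$. Put $e(x)=(\widehat P_x-P^b_x)v_{h+1}$. Let $\mathbb V(x)$ be the variance of $v_{h+1}$ under $P^b_x$, counting $\bot$ with value zero. Then $\mathbb V(x)\ge(1-b(x))\mathrm{Var}_{P_x}(v_{h+1})$.

Since $\pi$ is backward, $v_{h+1}$ is independent of the samples of $x$. Bernstein's inequality and $L/n_x\le b(x)/(4S)$ give, except with probability $2e^{-L}$,
$$|e(x)|\le\sqrt{\frac{\mathbb V(x)b(x)}{2S}}+\frac{Hb(x)}{4S}.$$
If $b(x)=1$, then $e(x)=0$. Let $q=q^{P^b,\pi}$, $E=\sum_xq(x)|e(x)|$, $\Sigma=\sum_xq(x)\mathbb V(x)$ and $r=m^b/S$. By Cauchy–Schwarz, $E\le\sqrt{\Sigma r/2}+Hr/4$.

To bound $\Sigma$, write each variance as a second moment minus a squared mean. Shift the sum of second moments by one step, using $v_{H+1}=0$, and apply Jensen's inequality over actions. This gives
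$$\Sigma\le\sum_xq(x)\Big[\big(g(x)+\widehat P_xv_{h+1}\big)^2-\big(P^b_xv_{h+1}\big)^2\Big]\le2H\sum_xq(x)\big(g(x)+|e(x)|\big)\le2H^2+2HE.$$
Thus $E\le H\sqrt r+\sqrt{HEr}+Hr/4$. Using $\sqrt{HEr}\le(E+Hr)/2$, we get $E\le2H\sqrt r+\frac32Hr$. Finally, (F3), Lemma 1(a) and (4) give
$$|\widehat G-G|\le E+Hm^b+V^\pi(R,\widehat P)\le\frac{2w}{\sqrt S}+10\lambda w+\frac w{2\sqrt S}\le\eta w.\qquad∎$$

## Appendix D. Proofs for the Regret Analysis

**Proof of Lemma 3.** Certification follows from Lemma 1(c). If $w_k(\pi_b)>\Delta/320$, the regret of episode $k$ is at most $H\le320\beta w_k(\pi_k)$.

Otherwise define $\alpha\in[0,1)$ by $\alpha\Delta=8(1-\alpha)w_k(\pi^*)$. Let $\pi'$ be the mixture in $\widehat P_k$ of $\pi^*$ and $\pi_b$ with weight $\alpha$ on $\pi_b$. By Lemma 1(c),
$$\widehat G_k(\pi')+2w_k(\pi')\le(1-\alpha)\big(\bar C+4w_k(\pi^*)\big)+\alpha(\bar C-\Delta/2)=\bar C.$$
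So $\pi'$ is feasible in (6). Since $w_k(\pi')\ge\alpha\Delta/8$, its objective is at least
$$F^*-\alpha H+9\beta w_k(\pi')\ge F^*+\alpha H/8.$$
The objective of $\pi_k$ is at most $F(\pi_k)+13\beta w_k(\pi_k)$. Hence
$$F^*-F(\pi_k)+\alpha H/8\le13\beta w_k(\pi_k). \tag{10}$$

By Lemma 1(a), $m_k(\pi_k)$ is at most four times the conditional mean of $Y_k=\min\{1,\sum_hb_k(x_h^k)\}$. The sum of the $Y_k$ is at most
$$SAH\sum_{0\le i<K}\min\{1,64SL/i\}\lesssim S^2AHL^2.$$
By (9),
$$\sum_{j\le k}w_j(\pi_j)\lesssim H\big(k\lambda+S^2AHL^2/\lambda\big).$$
This proves the regret bound.

For $k=n$ it also gives $w_{k^\circ}(\pi_{k^\circ})\lesssim H\lambda$, which is at most $\Delta/320$ for small $c$. So episode $k^\circ$ solves (6), and $w_{k^\circ}(\pi_b)\le\Delta/320$. Its policy is safe, so $F(\pi_{k^\circ})\le F^*$. Then (10) gives $\alpha\le104\,w_{k^\circ}(\pi_{k^\circ})/\Delta\le1/2$, and therefore
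$$w_{k^\circ}(\pi^*)\le\alpha\Delta/4\lesssim H\lambda.$$
By Lemma 1(a), every accurate $b$-model has $m\le4m^b\le16m_{k^\circ}$, and hence $w\le16w_{k^\circ}$. ∎

**Proof of Lemma 4.** Lemma 3 gives $\eta w(\pi^*)\lesssim H\mu$ and $\eta w(\pi_b)\le3\Delta/20$. By (5) and $\widehat F\ge0$,
$$G^+(\pi^*)\le\bar C+3\eta w(\pi^*),\qquad G^+(\pi_b)\le\bar C-\Delta/2,$$
$$F^-(\pi^*)\ge F^*-3\beta\eta w(\pi^*),\qquad F^-(\pi_b)\ge-H.$$
Let $\pi'$ be their mixture in $\widehat P$ with weight $\alpha=2(\tau+3\eta w(\pi^*))/\Delta$ on $\pi_b$. For small $c$ we have $\alpha\le1$. Then
$$G^+(\pi')\le\bar C-\tau,\qquad F^*-F^-(\pi')\le3\beta\eta w(\pi^*)+2\alpha H\lesssim\beta H\mu. \tag{11}$$

For $\nu\ge8\beta$, compare $\sigma_\nu$ with $\pi_b$ and use $F^-\le H$. This gives
$$G^+(\sigma_\nu)\le G^+(\pi_b)+2H/\nu\le\bar C-\Delta/4\le\bar C-\tau.$$
So $\pi_c$ is well defined.

We claim that $F^-(\pi_c)\ge F^-(\pi')-14H\mu$. This is immediate if $\pi_c$ is the first candidate, which maximizes $F^-$. Otherwise $\pi_c$ uses only actions of $\sigma_{\nu-\zeta}$ and $\sigma_\nu$ for some $\nu$. All value functions of $g^+$ in $\widehat P$ lie in $[0,7H/\lambda]$, because stopping probabilities are at most one. So the optimal action values at the two multipliers differ by at most $7H\zeta/\lambda=7\mu$. Each action of $\pi_c$ is therefore within $14\mu$ of optimal at multiplier $\nu$. Summing over the $H$ steps,
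$$F^-(\pi_c)-\nu G^+(\pi_c)\ge F^-(\pi')-\nu G^+(\pi')-14H\mu.$$
The claim follows because $G^+(\pi_c)=\bar C-\tau\ge G^+(\pi')$.

By (F2), inequality (5) passes from the two candidates to $\pi_c$. This gives the bound on $G(\pi_c)$, so $\pi_c$ is safe. It also gives
$$F^*\ge F(\pi_c)\ge F^-(\pi_c)+\beta\eta w(\pi_c).$$
With (11) and the claim, both $F^*-F(\pi_c)$ and $\beta\eta w(\pi_c)$ are $\lesssim\beta H\mu$. The second bound says that $w(\pi_c)\lesssim H\lambda$. ∎

**Proof of Lemma 5.** By Lemma 4 and (3), $\alpha=4w(\pi_c)/\Delta\le1/2$ for small $c$. Since $\widehat G(\pi_c)\le\bar C$, Lemma 1(c) gives
$$\widehat G(\pi_e)+2w(\pi_e)\le(1-\alpha)\big(\bar C+2w(\pi_c)\big)+\alpha(\bar C-\Delta/2)\le\bar C.$$
So these episodes are certified. Next, $w(\pi_e)\le w(\pi_c)+\alpha\Delta/20\le2w(\pi_c)$. Finally,
$$F(\pi_e)\ge\widehat F(\pi_c)-\alpha H-2w(\pi_e)\ge F(\pi_c)-10\beta w(\pi_c).$$
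Lemma 4 completes the proof. ∎

**Proof of Lemma 6.** Write $q_c=q^{P^b,\pi_c}$ and $q_e=q^{P^b,\pi_e}$. Write $\hat q_c,\hat q_e$ for the corresponding occupancies in $\widehat P$. Lemmas 4 and 5, with (3) and (4), give
$$m(\pi_c)+m(\pi_e)\lesssim\lambda^2\le c\mu/H. \tag{12}$$

*Step 1: the new samples cover $\pi_c$.* Let $\mathcal B=\{x:q_e(x)<q_c(x)/16\}$, and let $\mathcal B_h$ be its part at step $h$. Using Lemma 1(b) twice and $\hat q_c\le2\hat q_e$,
$$q_c(\mathcal B_h)\le4\hat q_e(\mathcal B_h)+2m(\pi_c)\le8q_e(\mathcal B_h)+8m(\pi_e)+2m(\pi_c).$$
The term $8q_e(\mathcal B_h)$ is at most $q_c(\mathcal B_h)/2$. Summing over $h$ and using (12), we get $q_c(\mathcal B)\le\mu$ for small $c$.

If $x\notin\mathcal B$ and $b(x)<1$, then (9) gives $N'(x)\ge N(x)+nq_c(x)/32-L\ge nq_c(x)/32$. So the sample size of $x$ in $\widetilde P$ satisfies $n_x\ge nq_c(x)/512$.

*Step 2: the two deterministic components.* Put
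$$\mathrm{err}(\pi)=\sup_{0\le\ell\le1}|V^\pi(\ell,\widetilde P)-V^\pi(\ell,P^b)|.$$
Let $(\pi,\vartheta)$ be $(\sigma,1-\theta)$ or, if $\theta>0$, $(\sigma',\theta)$. By (F2), $\vartheta q^{P^b,\pi}\le q_c$.

Fix a step $j$ and a set $\mathcal T\subseteq\mathcal S$. Let $v_h(s)\in[0,1]$ be the probability, under $\pi$ in $\widetilde P$, of moving from $(s,h)$ into $\mathcal T$ at step $j$. By (F3), $\vartheta$ times the error in the probability of $\{s_j\in\mathcal T\}$ equals
$$\sum_{x:\,h<j}\vartheta q^{P^b,\pi}(x)\,(\widetilde P_x-P^b_x)v_{h+1}.$$
Terms with $b(x)=1$ vanish. Terms in $\mathcal B$ contribute at most $\mu$ in absolute value.

For the remaining terms, condition on the history before the last replay and reveal the samples from step $j-1$ down to step $1$. Their sum is a martingale. The increment from one sample of $x$ lies in an interval of length $q_c(x)/n_x$. By Step 1, the squared lengths sum to at most $512H/n$. The Azuma–Hoeffding inequality bounds the absolute value of the sum by $\sqrt{512HSL/n}\le\mu$, except with probability $2e^{-2SL}$.

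Take a union bound over $j$, $\mathcal T$ and the two policies. At each step, the worst state cost with values in $[0,1]$ is an indicator. Hence
$$\mathrm{err}(\sigma)\le4H\mu,\qquad\mathrm{err}(\sigma')\le2H\mu/\theta. \tag{13}$$

*Step 3: an arbitrary policy.* Let $\pi$ be any policy, and let $\widetilde m$ be its stopping probability in $\widetilde P$. Put $\mathcal O=\{x:z(x)=1\}$. Let $\omega$ and $\omega^b$ be the probabilities that $\pi$ visits $\mathcal O$ in $\widetilde P$ and in $P^b$. By Lemma 1(b), $\omega^b\le2\omega+2\widetilde m$.

Obtain $\pi'$ from $\pi$ by moving the probability of all actions in $\mathcal O$ to the action of $\sigma$. The two policies can be coupled until $\pi$ first visits $\mathcal O$. Therefore
$$|V^\pi(\ell,P)-V^\pi(\ell,\widetilde P)|\le Hm^b(\pi)+H\omega^b+H\omega+\mathrm{err}(\pi')\le6H\widetilde m+3H\omega+\mathrm{err}(\pi').$$
If $\theta=0$ or $x^\circ\in\mathcal O$, then $\pi'=\sigma$ and $\mathrm{err}(\pi')\le4H\mu$. Otherwise $\pi'=(1-t)\sigma+t\sigma'$ for some $t$, and $t/\theta=q^{\widetilde P,\pi'}(x^\circ)/q^{\widetilde P,\pi_c}(x^\circ)$. In that case (F2), (13) and the coupling give
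$$\mathrm{err}(\pi')\le4H\mu+2Hz(x^\circ)q^{\widetilde P,\pi'}(x^\circ)\le4H\mu+2Hz(x^\circ)q^{\widetilde P,\pi}(x^\circ)+2H\omega.$$
Since $\omega\le q^{\widetilde P,\pi}(\mathcal O)$, the total error is at most $V^\pi(U^\star,\widetilde P)$ in both cases. So $(\widetilde P,U^\star)$ is valid. The pair $(\widetilde P,\tilde g+R+U^\star-g)$ is then valid too, because $\tilde g+R\ge g$.

*Step 4: the constraint.* For $\pi=\pi_c$, Lemma 1(a) and (12) give $\widetilde m\le16m(\pi_c)\le\mu/6$. Hence $V^{\pi_c}(U^\star,\widetilde P)\le10H\mu$. By (4),
$$2V^{\pi_c}(R,\widetilde P)\le\sqrt{H\widetilde m/S}+2\widetilde m\le\eta w(\pi_c)+H\mu.$$
Validity gives $V^{\pi_c}(g,\widetilde P)\le G(\pi_c)+10H\mu$. Since $\tilde g\le g+R$, Lemma 4 now yields
$$V^{\pi_c}(\tilde g+R+U^\star,\widetilde P)\le G(\pi_c)+\eta w(\pi_c)+21H\mu\le\bar C.\qquad∎$$

## Appendix E. Proofs of the Lower Bounds

Observations of $f$ and $g$ are noiseless. Draw the signs $\xi$ independently and uniformly. Let $\mathbb P_0$ be the joint law of $\xi$ and the interaction in the null case, and let $\mathbb P_x$ be the joint law when $x^*=x$. It suffices to prove each bound under one of these laws and then fix $\xi$ by averaging.

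By (F2), we may execute $\pi_k$ by drawing a deterministic policy $\sigma_k$ with auxiliary randomness. Generate the outcome sequence of each arm in advance. Call a random variable *$x$-limited* if it is determined by the learner's randomness, the auxiliary randomness, the outcomes of the other arms, and the first $n_0$ outcomes of $x$.

**Lemma 8.** *Under $\mathbb P_0$, every $x$-limited guess of $\xi_{x,i}$ is wrong with probability at least $0.45$. The probabilities of an $x$-limited event under $\mathbb P_0$ and $\mathbb P_x$ differ by at most $0.05$.*

*Proof.* Flipping $\xi_{x,i}$ changes the law of one outcome by KL divergence
$$\frac\gamma d\ln\frac{1+\gamma}{1-\gamma}\le\frac{3\gamma^2}d=3\epsilon^2.$$
By Pinsker's inequality, the laws of $n_0$ outcomes are within total variation $\sqrt{3n_0\epsilon^2/2}\le0.1$. So the error probability is at least $(1-0.1)/2$.

Changing $\epsilon_x$ from $0$ to $\epsilon$ has KL divergence $-\frac12\ln(1-\epsilon^2)\le\epsilon^2$ per outcome. This gives total variation at most $\sqrt{n_0\epsilon^2/2}\le0.05$. ∎

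**Proof of Theorem 2.** Take $n_0=\lfloor K/(400M\sqrt d)\rfloor$. The assumption on $K$ ensures $n_0\ge dT^2/\Delta^2$. Let $N_x$ be the total number of pulls of arm $x$.

*Case 1: $\mathbb P_0(N_x<n_0)\le1/4$ for every arm $x$.* Put $Y_k=Y(P_k,\sigma_k)$. For $r\le n_0$, consider the guesses made from $(P_k,\sigma_k)$ in the episode of the $r$th pull of $x$. If that pull never occurs, guess $+1$ throughout. These guesses are $x$-limited, so their error fraction $Y_{x,r}$ has mean at least $0.45$. Therefore
$$\bar Y=\frac1{Mn_0}\sum_x\sum_{r\le n_0}Y_{x,r}\,\mathbf 1\{N_x\ge r\}\in[0,1]$$
has mean at least $0.2$, and $\bar Y\ge0.1$ with probability at least $0.1$. On that event $\sum_kY_k\ge Mn_0/10$.

Let $y_k$ be the conditional mean of $Y_k$ given $\xi$ and everything preceding the draw of $\sigma_k$. The sum of the $Y_k$ over indices with $y_1+\dots+y_k\le Mn_0/1000$ has mean at most $Mn_0/1000$. By Markov's inequality,
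$$\mathbb P_0\Big(\sum_kY_k\ge\frac{Mn_0}{10},\ \sum_ky_k\le\frac{Mn_0}{1000}\Big)\le0.01.$$
So with probability at least $0.1-0.01-\delta\ge1/20$, all episodes are certified and $\sum_ky_k>Mn_0/1000$.

By Lemma 7 and (F2), a certified episode has regret at least $T^2\gamma y_k/(16\Delta)$. This includes baseline episodes, where $y_k=0$. Thus
$$\mathrm{Regret}\gtrsim\frac{T^2}\Delta\gamma Mn_0\gtrsim\frac{T^2}\Delta M\sqrt{dn_0}\gtrsim\frac{T^2}\Delta d^{1/4}\sqrt{MK}.$$

*Case 2: $\mathbb P_0(N_x<n_0)>1/4$ for some arm $x$.* The event $\{N_x<n_0\}$ is $x$-limited, so it has $\mathbb P_x$-probability at least $0.2$. Let $q_k$ be the probability that $\pi_k$ pulls $x$. The sum of the $q_k$ over episodes preceded by fewer than $n_0$ pulls of $x$ has mean at most $n_0$. Hence
$$\mathbb P_x\Big(N_x<n_0,\ \sum_kq_k\ge100n_0\Big)\le0.01.$$
With probability at least $0.15$, all episodes are therefore safe and $\sum_kq_k\le100n_0\le K/4$.

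Consider the policy that pulls $x$ with probability $\frac12+\frac{T\epsilon}{32\Delta}$ and otherwise goes to the sink. By (8) it is safe, so $F^*\ge\frac T2+\frac{T^2\epsilon}{32\Delta}$. Also by (8), a safe $\pi_k$ has $F(\pi_k)\le\frac T2+\frac{T^2\epsilon}{16\Delta}q_k$. Thus
$$\mathrm{Regret}\ge\frac{T^2\epsilon}{16\Delta}\sum_k\Big(\frac12-q_k\Big)\ge\frac{T^2\epsilon K}{64\Delta}\gtrsim\frac{T^2}\Delta d^{1/4}\sqrt{MK}.$$

In both cases, substituting $M=dAT$, $d>S/14$ and $T\ge H/8$ proves the theorem. ∎

**Proof of Theorem 3.** Work under $\mathbb P_0$ with $n_0=\lceil4K/M\rceil\ge dT^2/\Delta^2$. For each arm $x$, fix a deterministic policy $\sigma_x$ that pulls it. Put $Z_k=M^{-1}\sum_xY(P_k,\sigma_x)$.

At most $M/4$ arms receive $n_0$ pulls. If arm $x$ has received $n_0$ pulls before episode $k$, replace its guesses by $+1$. The resulting guesses are $x$-limited, so Lemma 8 gives $\mathbb EZ_k\ge0.45-0.25$. With probability at least $0.1-\delta\ge1/20$, we therefore have both $\sum_kZ_k\ge K/10$ and the event of Definition 2.

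Fix an episode with $\pi_k\ne\pi_b$. Write $W(\pi)=V^\pi(U_k,P_k)$ and $\bar W=M^{-1}\sum_xW(\sigma_x)$. We claim that
$$W(\pi_k)\ge\frac{\min\{\Delta,\bar W\}}{16\kappa}. \tag{14}$$
We may assume $W(\pi_k)\le\Delta/4$. Since $\pi_k$ is safe, it goes to the sink with probability at least $1/2$. By (F2) and $W\ge0$, some deterministic policy $\sigma_0$ that goes to the sink has $W(\sigma_0)\le\Delta/2$.

Let $\pi^\alpha$ be the mixture in $P_k$ with weight $1-\alpha$ on $\sigma_0$ and weight $\alpha/M$ on each $\sigma_x$. Applying (1) and (8) to each component gives
$$V^{\pi^\alpha}(\widehat g_k,P_k)\le\bar C+\Delta(2\alpha-1)+2W(\pi^\alpha),\qquad V^{\pi^\alpha}(\widehat f_k,P_k)\ge T\alpha+(\beta-1)W(\pi^\alpha).$$
By continuity, some $\alpha\in[0,1/2]$ satisfies $2W(\pi^\alpha)=\Delta(1-2\alpha)$. That mixture is feasible, and its objective is at least
$$\frac T2+\Big(\beta-1-\frac T\Delta\Big)W(\pi^\alpha)\ge\frac T2+\frac\beta2W(\pi^\alpha).$$
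Considering $\alpha\ge1/4$ and $\alpha<1/4$ separately gives $W(\pi^\alpha)\ge\min\{\Delta,\bar W\}/4$. The objective of $\pi_k$ is at most $F(\pi_k)+(1+\kappa\beta)W(\pi_k)\le T/2+2\kappa\beta W(\pi_k)$. Optimality of $\pi_k$ now proves (14).

Lemma 7, (14) and $T\gamma\le\Delta$ show that the episode has regret $\gtrsim T^2\gamma Z_k/(\kappa\Delta)$. A baseline episode has regret $T/2$, so it obeys the same bound. Since $\gamma\gtrsim\sqrt{dM/K}$,
$$\mathrm{Regret}\gtrsim\frac{T^2\gamma K}{\kappa\Delta}\gtrsim\frac{T^2\sqrt{dMK}}{\kappa\Delta}\gtrsim\frac{H^{2.5}S\sqrt{AK}}{\kappa\Delta}.\qquad∎$$
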